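# A Complexity Trichotomy for Infinite-Horizon Wireless Control With One Two-Move Leader and One Shadowing Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents can shadow the wireless channel of a control loop. Wang, Li, Zhu, Chen and Guan model $n$ agents on $\kappa$ cells as a linear network over a finite field. They find the cheapest motion meeting a Lyapunov-like requirement by searching a graph with up to $\kappa^n$ vertices. This paper asks how much of that search can be avoided. Fix a prime $\kappa$. Suppose that only one agent is controlled, that it has two moves, and that the channel is inadequate exactly when one designated agent is in a fixed set $S$ of cells. We classify feasibility for every $S$. It is decidable in polynomial time if $|S|\le1$ or $|S|=\kappa$, NP-complete if $|S|=\kappa-1\ge2$, and PSPACE-complete otherwise. In the last case, every feasible cycle may have length exponential in $n$. With no forbidden cell, the optimal cost is PSPACE-complete for every nonconstant power profile and a suitable fixed price of moving. Finally, with many controlled agents, per-agent constraints and additive move costs, the problem is solvable in expected time $\kappa^n$ times a polynomial. For $\kappa\ge3$ this base is optimal under the randomized strong exponential time hypothesis.

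## 1 Introduction

### 1.1 Background and motivation

On a factory floor, a wireless control system (WCS) often shares its workspace with a mobile agent system (MAS). The positions of the agents affect packet delivery, so their motion becomes part of the control design. Wang et al. [21] describe this motion by a finite-field network. They show that the WCS meets its decay requirement exactly when the MAS eventually stays in a set of good configurations. They then obtain an optimal motion from a minimum-mean cycle of the configuration graph.

That graph is exponentially large, but the dynamics are linear over the field. Controllability of such dynamics is a rank condition. One may therefore hope to replace the graph by linear algebra, at least when few agents are controlled and few affect the channel. We determine when this is possible in the smallest such setting, with one agent of each kind.

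### 1.2 Related work

The performance requirement comes from [8], and state-dependent channels for factory automation were studied in [9]. Controllability and consensus over finite fields have algebraic tests [17, 18]. The combined model appears in [20, 21]. The algorithm of [21] follows the method of Gao et al. [6] and uses Karp's algorithm [12], which can take order $\kappa^{3n}$ operations here. Minimum-mean cycles can now be found in near-linear time [2].

Control of Boolean networks is NP-hard [1]. Satisfiability and independent set are PSPACE-complete for periodically repeated instances [15, 16], and these are the closest precedents for our results. Those reductions use nonlinear updates or freely wired constraints. Our networks are linear and time invariant, with one binary input and one constrained output.

Our main reduction uses corridor tilings [3], crossovers [13], implication cycles [19], and lattice embeddings of subdivided graphs as in [4]. The new step is to enforce the whole construction through a single three-term congruence, for an arbitrary shadow with at least two cells inside it and two outside. The NP-hardness argument uses three-way tables in the spirit of [5, 11]. It is related to the recent hardness of the closest vector problem in cyclic lattices [14]. We know of no earlier complexity classification for the model of [21].

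### 1.3 Contributions

Throughout, $\kappa$ is a fixed prime.

- For one leader with two moves and one shadowing agent, we classify feasibility for every shadow (Theorem 1). For $\kappa\ge5$, one shadowed cell is easy and two are PSPACE-complete. The hard networks contain a ring of agents that the leader cannot influence.
- In the same setting with no shadowed cell, the optimal cost is PSPACE-complete for every nonconstant power profile, when a move costs twice the range of the profile (Theorem 2). Both PSPACE-complete problems can require cycles of length $2^{cn}$, unconditionally (Corollary 2).
- For per-agent constraints and additive move costs, the running time of [21] improves from $\kappa^{3n}$ to $\kappa^n$ in expectation, up to polynomial factors. For $\kappa\ge3$, the randomized strong exponential time hypothesis (SETH) excludes any smaller base (Theorem 3).

Section 2 states the problems. Section 3 builds a periodic lattice problem. Section 4 proves the theorems, Section 5 gives an example, and Section 6 concludes. Table 1 lists the notation.

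**Table 1. Notations.**

| Notation | Definition |
|---|---|
| $\mathbb F$ | Field of integers modulo $\kappa$ |
| $e_j$ | $j$-th unit vector of $\mathbb F^n$ |
| $\sigma$ | Shift of sequences, $(\sigma v)(k)=v(k+1)$ |
| $T(i,j)$ | Triangle $\{(i,j),(i+1,j),(i,j+1)\}\subset\mathbb Z^2$ |

## 2 System model and problem formulation

### 2.1 Finite-field MAS

The configuration $\alpha(k)\in\mathbb F^n$ lists the cells of the agents. It obeys
$$\alpha(k+1)=A\alpha(k)+u(k),\quad \alpha(0)=\alpha_0,\quad u_j(k)\in U_j,\quad \alpha_j(k)\in C_j. \tag{1}$$
Here $U_j$ is the move set of agent $j$ and $C_j$ is its task area. More general constraints are allowed in [21], so our lower bounds apply there too.

### 2.2 WCS and state-dependent fading channel

The WCS makes $\tau$ steps per MAS step. At step $l$, loop $i$ receives its packet with probability $\bar\lambda_i(\alpha(\lfloor l/\tau\rfloor))$. Its state is multiplied by $A_{c,i}$ on success and by $A_{o,i}$ on failure. Zero-mean noise of covariance $\Xi_i$ is then added. With $V_i(x)=x^\top Q_ix$, the requirement is
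$$\mathbb E[V_i(x_i(l+1))\mid x_i(l),\alpha(\lfloor l/\tau\rfloor)]\le\rho_iV_i(x_i(l))+\operatorname{Tr}(Q_i\Xi_i) \tag{2}$$
for all $i$, all $x_i(l)$ and all large $l$. By [21, Section 3], this means that $\alpha(k)\in\Omega$ for all large $k$, where $\Omega$ is defined by thresholds on the $\bar\lambda_i$.

Our lower bounds use one scalar loop with $A_c=0$, $A_o=Q=1$ and $\rho=1/2$, and any $\tau$. The left side of (2) is then $(1-\bar\lambda)x^2+\Xi$. Hence $\Omega=\{\alpha:\bar\lambda(\alpha)\ge1/2\}$.

### 2.3 Problem formulation

A trajectory of (1) is *feasible* if it eventually stays in $\Omega$. Its cost is
$$J=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\Big(\varphi(\alpha(k))+\sum_j\psi_j(u_j(k))\Big).$$
The function $\varphi$ accounts for transmit energy, and $\psi_j$ prices the moves of agent $j$. Adding a constant to the stage cost, or multiplying it by a positive number, gives an equivalent problem. Write $J^*$ for the optimum.

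We use the following result of [21, Section 4]. *If a feasible trajectory exists, then some optimal trajectory enters a simple cycle inside $\Omega$ and repeats it forever.* Its input is eventually periodic.

**Definition 1.** A MAS is *two-port* if $U_1=\{0,1\}$, $U_j=\{0\}$ for $j>1$, every $C_j$ equals $\mathbb F$, and the channel depends only on $\alpha_n$. We write $v=u_1$ for the leader's move and $y=\alpha_n$ for the cell of the shadowing agent.

Given a *shadow* $S\subseteq\mathbb F$, put $\bar\lambda=1/4$ when $y\in S$ and $\bar\lambda=3/4$ otherwise. This is compatible with any power profile $\varphi(y)$. Let the sensor transmit with a probability in $[3/4,1]$ that is an increasing affine function of $\varphi(y)$, and choose the decoding probability to give $\bar\lambda$.

For fixed $S$ and fixed $\varphi:\mathbb F\to\mathbb Q$, we study two problems.

- $\mathrm{FEAS}(S)$: given a two-port MAS $(A,\alpha_0)$, is there an input with $y(k)\notin S$ for all large $k$?
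- $\mathrm{COST}(\varphi)$: given a two-port MAS with empty shadow and a rational $\theta$, is $J^*\le\theta$? The stage cost is $\varphi(y)+2\Delta v$, where $\Delta=\max\varphi-\min\varphi$.

Both are in PSPACE. One guesses a path and a cycle of at most $\kappa^n$ steps each, storing two configurations, a counter and the accumulated cost. Savitch's theorem removes the nondeterminism.

## 3 Optimal wireless control as a periodic lattice problem

We first show that a two-port MAS can produce any moving sum of its input, plus a periodic offset.

**Lemma 1.** *Let $g(\sigma)=\sum_{i=0}^Lg_i\sigma^i$ have coefficients in $\mathbb F$, and let $r:\mathbb Z\to\mathbb F$ have period $P$. One can construct a two-port MAS with $n=L+P+2$ and*
$$y(k+L+2)=(g(\sigma)v)(k)+r(k),\qquad k\ge0. \tag{3}$$
*It is feasible if and only if $g(\sigma)v+r$ avoids $S$ everywhere for some $v\in\{0,1\}^{\mathbb Z}$.*

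**Proof.** Agents $1,\dots,L+1$ form a chain, with $\alpha_1(k+1)=v(k)$ and $\alpha_{j+1}(k+1)=\alpha_j(k)$. The next $P$ agents form a ring in which each copies its neighbour. Initialize the ring so that one fixed member holds $r(k-L-1)$ at time $k$. The last agent obeys
$$y(k+1)=\sum_{i=0}^Lg_i\alpha_{L+1-i}(k)+r(k-L-1).$$
This gives (3). A two-sided solution restricts to a feasible input. Conversely, take an eventually periodic feasible input and extend its periodic part to $\mathbb Z$. ∎

We will take $g$ proportional to $1+\sigma+\sigma^W$. When time is written in rows of length $W$, this sum runs over a triangle $T(i,j)$. Below, "triangle" always means a set $T(i,j)$.

Two points are *adjacent* if they share a triangle, which is then unique. Adjacent points differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. The resulting graph distance from the origin to $(i,j)$ is $\max(|i|,|j|,|i+j|)$.

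**Definition 2.** A *layout* of width $W$ and period $H$ consists of disjoint sets $X,O\subset\{1,\dots,W-2\}\times\mathbb Z$ and a partition of $X$ into *blocks*, all invariant under translation by $(0,H)$. Points of $X$ are *active*, and points of $O$ are *anchors*. We require four properties.

- **(L1)** Each block has two or three points and equals $X\cap T$ for some triangle $T$. Each triangle contained in $X$ is a block.
- **(L2)** A triangle containing an anchor contains no other point of $X\cup O$.
- **(L3)** Each inactive point lies in a triangle disjoint from $X$.
- **(L4)** Let $v$ be a $\{0,1\}$-valued function on the strip $\{0,\dots,W-1\}\times\mathbb Z$. Suppose that $v$ is constant on each triangle of the strip that misses $X\cup O$, and has sum at most one on each triangle containing an anchor. Then $v$ vanishes at every inactive point adjacent to $X$.

A *transversal* is a subset of $X$ with exactly one point in each block and no two adjacent points.

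Property (L4) is needed because a two-cell shadow cannot exclude all three nonzero sums on a triangle. It can force the three inputs to be equal, and the anchors then force the common value to be zero.

**Lemma 2.** *Fix a deterministic one-tape machine $M$ that always halts and never leaves the cells of its input. From a word $\omega$ of length $m$, one can construct in polynomial time a layout with $W=O(m)$ and constant $H$. It has a transversal if and only if $M$ accepts $\omega$. If a transversal is invariant under $(0,\pi H)$ for an integer $\pi\ge1$, then $\pi\ge2^m$.*

**Proof.** *Step 1: a periodic formula.* Write configurations of $M$ as words of length $m$ over an alphabet of size $B\ge2$. The machine halts within $B^m-1$ steps. A *row* is a pair $(c,t)$, where $c$ is any word of length $m$ over this alphabet and $t$ is an $m$-digit counter modulo $B^m$. Say that $(c',t')$ follows $(c,t)$ if $t'=t+1$ and one of the following holds:

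- $t'\ne0$, and $c'$ results from applying the local transition rule of $M$ to $c$, with halting configurations left unchanged;
- $t'=0$, the word $c$ contains the accepting state, and $c'$ is the initial configuration on $\omega$.

Between two counter overflows, the rows contain the true computation. Thus a two-sided sequence of rows exists exactly when $M$ accepts. Any period of such a sequence is a multiple of $B^m$.

A fixed nondeterministic finite automaton checks that one row follows another, reading both rows and $\omega$ from left to right. Give each square of $\{1,\dots,m\}\times\mathbb Z$ a Boolean formula expressing one transition of this automaton. Its bottom and top variables encode one column of the two rows. Its left and right variables encode automaton states. The first and last columns also impose the initial and accepting conditions. Equalities join the variables of neighbouring squares. Only finitely many types of square occur.

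*Step 2: a plane graph with blocks.* Using auxiliary variables, write all conditions as clauses of two or three literals. Draw the incidence graph square by square, with edges crossing the sides at fixed ports. Remove crossings with Lichtenstein's gadget [13], a planar formula that carries two arbitrary truth values across each other.

Replace each variable with several occurrences by one copy per occurrence. Join the copies by a cycle of implications, in their cyclic order in the drawing. Each variable now occurs at most three times, and at most twice with the same sign.

Replace each variable by an edge joining its two literals. Replace each clause by a clique with one point per literal. These edges and cliques are the blocks. Join each clause point by a *link* to the complementary literal in the variable's block. The graph remains plane. A transversal of it is a satisfying assignment together with a true literal in each clause.

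Any edge outside a three-point block may be replaced by a path $p_0,\dots,p_{2s+1}$ of odd length, with new blocks as follows.

- If the edge was a block, use $\{p_0,p_1\},\dots,\{p_{2s},p_{2s+1}\}$. A transversal that omits $p_0$ then contains $p_{2s+1}$.
- If the edge was a link, use $\{p_1,p_2\},\dots,\{p_{2s-1},p_{2s}\}$. A transversal that contains $p_0$ then omits $p_{2s+1}$.

An old transversal extends along these paths by alternation. A new transversal gives an old one, after we discard a designated end of any old block in which both ends are chosen. All the decodings so far commute with vertical translation. It therefore suffices to realize an odd subdivision of the graph as a layout.

*Step 3: routing.* Take the three lattice segments from $(0,0)$ to $(13,0)$, $(-13,13)$ and $(0,-13)$. Translate them by all integer combinations of $(13,13)$ and $(-13,26)$. They form a honeycomb, invariant under $(39,0)$ and $(0,39)$. Two of its points are adjacent only if they are consecutive on a segment.

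Contract each three-point block of our graph to a node. The maximum degree is now three. A plane drawing of a finite graph of maximum degree three can be traced on any sufficiently fine honeycomb. Put each node at a nearby vertex, and follow each edge by a honeycomb path in a thin neighbourhood, so that these *routes* meet only at their ends.

There are finitely many types of square. One fineness therefore serves for all of them, with the same honeycomb edges used at matching ports. Each square occupies an $H\times H$ region, where $H$ is a constant multiple of 39. Add 39 empty columns on each side, so that $W=mH+78$. Make all points of the routes active.

*Step 4: parities and three-point blocks.* The rotation $(i,j)\mapsto(-i-j,i)$ preserves both the honeycomb and the family of triangles. Using it and the translations, we give every honeycomb edge coordinates in which it runs from $(0,0)$ to $(13,0)$. For $t\in\{1,6,11\}$, a *bump at $t$* replaces the active points
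$$(t,0),\ (t+1,0)\qquad\text{by}\qquad(t,-1),\ (t+1,-1),\ (t+2,-1).$$
This lengthens the route by one. Checking the six adjacency directions shows that bumps do not interfere with each other. They create no adjacency outside the new path, with two exceptions:

- for $t=1$, the point $(1,-1)$ is adjacent to $(0,-1)$ and completes $T(0,-1)$;
- for $t=11$, the point $(13,-1)$ is adjacent to $(14,-1)$ and completes $T(13,-1)$.

At each contracted node, bump exactly one incident edge at the end next to that node. This restores the three-point block as a triangle, with one route leaving each corner. Then, on each route of even length, bump one edge at $t=6$.

The active set $X$ now induces an odd subdivision of the graph of Step 2. Its only three-point cliques are the restored blocks, so (L1) holds.

*Step 5: the inactive points.* Each honeycomb face is a hexagon of radius 13. Its *core* is the set of points within distance 11 of its centre. Cores contain no active points. Let $O$ consist of the centres whose cores lie in columns $1,\dots,W-2$. Then (L2) holds.

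Call a triangle *empty* if it misses $X$. Every core point lies in an empty triangle inside the core. In the coordinates of an edge, the points $(i,2)$ with $0\le i\le11$ and the points $(i,-2)$ with $2\le i\le13$ belong to cores. Every inactive point outside the cores has one of the following forms for some edge.

1. It is $(i,1)$ with $0\le i\le12$. Bumps on other edges can reach only the two ends of this row. So the point lies in the empty triangle $T(i,1)$ if $i\le10$, and in the empty triangle $T(i-1,1)$ otherwise. That triangle meets a core.
2. It is $(i,-1)$ with $2\le i\le12$. Then $T(i,-2)$ is empty and meets a core.
3. It is $(i,0)$ with $1\le i\le12$. If a bump at $t$ vacated it, use $T(t,0)$. If the edge is unused, use $T(\min(i,11),0)$. The triangle is empty and contains a point of the first form.
4. It is a honeycomb vertex. Then its three edges are unused, and all its neighbours are inactive.

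This proves (L3). It also shows that every inactive point adjacent to $X$ is joined to a core by at most two empty triangles, neither containing an anchor. That core lies within 25 columns of $X$, so its centre is an anchor.

For (L4), it remains to show that $v$ vanishes on such a core, except possibly at its anchor $o$. Consider adjacent pairs whose distances from $o$ are $(2,2)$, or $(t-1,t)$ with $2\le t\le11$. The triangle of such a pair lies in the core and misses $o$. These pairs connect all core points other than $o$, so $v$ is constant on those points. The constant is zero, because a triangle containing $o$ has sum at most one. ∎

From now on, identify the point $(i,j)$ of the strip with the time $i+Wj$. Put
$$D_k=\{k,\ k+1,\ k+W\}.$$
If $k$ is not in the last column, $D_k$ is a triangle of the strip. Otherwise it lies in the first and last columns, and it misses $X\cup O$. The layout has period $P=WH$ in time.

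## 4 Limits of infinite-horizon optimal controller design

### 4.1 Feasibility analysis

The upper bounds use a version of the classical closure of linear recurrences under products [22].

**Lemma 3.** *Let $\Psi:\mathbb F^n\to\mathbb F^n$ and $f:\mathbb F^n\to\mathbb F$ be affine. Given $\beta\in\mathbb F^n$ and $C\subseteq\mathbb F$, one can decide in polynomial time whether $f(\Psi^k(\beta))\in C$ for all $k\ge0$.*

**Proof.** The condition says that $p=\prod_{c\in C}(f-c)$ vanishes on the orbit of $\beta$. Polynomials of degree at most $\kappa$ form a space of dimension at most $(n+1)^\kappa$. Composition with $\Psi$ acts linearly on this space. By the Cayley–Hamilton theorem, $p(\Psi^k(\beta))$ obeys a linear recurrence of at most that order. It suffices to test $k<(n+1)^\kappa$. ∎

**Theorem 1.** *Fix a prime $\kappa$ and a set $S\subseteq\mathbb F$. Then $\mathrm{FEAS}(S)$ is*

*(i) decidable in polynomial time if $|S|\le1$ or $|S|=\kappa$;*

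*(ii) NP-complete if $|S|=\kappa-1\ge2$;*

*(iii) PSPACE-complete if $2\le|S|\le\kappa-2$.*

*Part (iii) holds even when the shadowing agent has four in-neighbours and every other follower copies a single agent.*

**Proof.** Suppose first that $e_n^\top A^ie_1=0$ for all $i<n$, and hence for all $i$. Then $y(k)=e_n^\top A^k\alpha_0$, which is periodic from time $n$ on. Lemma 3, applied at $A^n\alpha_0$, decides feasibility for any $S$.

Otherwise, let $\nu\ge1$ be least with $h=e_n^\top A^{\nu-1}e_1\ne0$. Then
$$y(k+\nu)=e_n^\top A^\nu\alpha(k)+hv(k). \tag{4}$$

*Part (i).* The two moves give different values in (4). One of them therefore avoids a shadow of at most one cell. If $S=\mathbb F$, no instance is feasible.

*Part (ii), membership.* Let $c$ be the only cell outside $S$. Define
$$f(\alpha)=h^{-1}(c-e_n^\top A^\nu\alpha),\qquad\Psi(\alpha)=A\alpha+e_1f(\alpha).$$
Call $\beta$ *safe* if $f(\Psi^k(\beta))\in\{0,1\}$ for all $k\ge0$. Lemma 3 tests safety. By (4), the instance is feasible exactly when a safe state can be reached at some time $K\ge n$.

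Let $V$ be the span of the vectors $A^ie_1$ with $i\ge n$. It is spanned by those with $n\le i<2n$. The matrix $A$ acts invertibly on the image of $A^n$, with some order $\Pi\le\kappa^{n^2}$. Thus $A^{K+\Pi}=A^K$ for $K\ge n$.

A certificate consists of a safe $\beta$, an integer $K\in[n,n+\kappa^{n^2}]$ and bits $b_0,\dots,b_{n-1}$ such that
$$\beta-A^K\alpha_0-\sum_{i<n}b_iA^ie_1\in V. \tag{5}$$
It can be checked in polynomial time, and every feasible instance has one.

Conversely, given a certificate, increase $K$ by a large multiple of $\Pi$. Each of the $n$ spanning vectors of $V$ then occurs at least $\kappa-1$ times in the list $A^ne_1,\dots,A^{K-1}e_1$. So every element of $V$ is a combination of this list with coefficients in $\{0,1\}$. By (5), $\beta$ is reachable.

*Part (ii), hardness.* Exact cover of $\{1,\dots,N\}$ by three-element sets is NP-complete, even when each element belongs to at most three sets [7, Problem SP2]. Suppose there are $R$ sets. Put $q=2(N+4R+1)$, and consider arrays $x(i,j,z)$ over $\mathbb F$, indexed by $\mathbb Z_{q-1}\times\mathbb Z_q\times\mathbb Z_{q+1}$.

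Reserve four planes, that is, four values of $z$, for each set $\{i_1,i_2,i_3\}$. Its main plane has

- *plus entries* $(i_1,i_1)$, $(i_2,i_2)$, $(i_3,i_3)$;
- *minus entries* $(i_1,i_2)$, $(i_2,i_3)$, $(i_3,i_1)$.

Each of these three minus entries $(i,j)$ gets an auxiliary plane. That plane has plus entries $(i,j)$, $(0,0)$ and minus entries $(i,0)$, $(0,j)$. Impose two conditions.

- (a) Plus entries lie in $\{0,1\}$, minus entries lie in $\{0,-1\}$, and all other entries vanish.
- (b) All row and column sums in each plane vanish. For $1\le i\le N$, the sum over $z$ is $1$ at $(i,i)$ and $-1$ at $(i,0)$ and $(0,i)$. It is $N$ at $(0,0)$ and zero elsewhere.

An exact cover gives a solution: fill the four planes of each chosen set with $\pm1$. Conversely, in any solution the three plus entries of a main plane are equal. The sum at $(i,i)$ consists of at most three such bits. Since $\kappa\ge3$, exactly one of them is 1. This gives an exact cover.

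The three side lengths are pairwise coprime. By the Chinese remainder theorem, arrays are sequences of period $P_0=(q-1)q(q+1)$. Summation along a side of length $q'$ is the operator $\sum_{t<q'}\sigma^{tP_0/q'}$. Let $g$ be the greatest common divisor, in $\mathbb F[\sigma]$, of these three polynomials and $\sigma^{P_0}-1$. The kernel of $g(\sigma)$ consists exactly of the $P_0$-periodic sequences whose line sums all vanish.

Find a solution $x_0$ of (b) by Gaussian elimination. If there is none, output a fixed infeasible instance. Otherwise the solutions of (b) form the set $x_0+\ker g(\sigma)$.

Define a $2P_0$-periodic sequence $\eta$ as follows. For $0\le k<P_0$, let $(\eta(k),\eta(k+P_0))$ be $(0,0)$ at a plus entry, $(1,1)$ at a minus entry, and $(0,1)$ elsewhere. As $\{0,1\}\cap\{0,-1\}=\{0\}$, a $P_0$-periodic $x$ satisfies (a) exactly when $x+\eta$ is $\{0,1\}$-valued.

Apply Lemma 1 with $r=c-g(\sigma)(x_0+\eta)$. A binary $v$ satisfies $g(\sigma)v+r\equiv c$ exactly when $v-\eta$ satisfies (a) and (b).

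*Part (iii).* Here $\kappa\ge5$. For $d\ne0$, define a cyclic binary word $\chi$ of length $\kappa$ by setting $\chi(t)=1$ exactly when $dt\notin S$.

We can choose $d$ so that $\chi$ contains both $00$ and $11$. If $|S|<\kappa/2$, take the difference of two cells of $S$. This gives $00$, and $11$ occurs because more than half the letters are 1. If $|S|>\kappa/2$, exchange the roles of $S$ and its complement. It follows that $\chi$ contains the words $01$, $110$ and $100$. Let them start at positions $a$, $b$ and $c$, respectively.

Apply Lemma 2 to a machine accepting a PSPACE-complete language. Such a machine exists by padding. Then apply Lemma 1 with
$$g=d(1+\sigma+\sigma^W),\qquad r(k)=dt_k,$$
where $t_k$ is given in Table 2. Let $s_k\in\{0,1,2,3\}$ be the sum of $v$ over $D_k$. The output (3) avoids $S$ exactly when $\chi(t_k+s_k)=1$.

**Table 2. Offsets. Sums that are not listed play no role.**

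| Type of $D_k$ | $t_k$ | Allowed $s_k$ | Forbidden $s_k$ |
|---|---|---|---|
| Its active points form a block | $a$ | 1 | 0 |
| It meets $X$, but not in a block | $b$ | 0, 1 | 2 |
| It contains an anchor | $c-1$ | 1 | 2, 3 |
| It misses $X\cup O$ | $c$ | 0 | 1, 2 |

If $I$ is a transversal, let $v$ be the indicator of $I\cup O$. Every sum is then allowed, so the instance is feasible.

Conversely, suppose that $v\in\{0,1\}^{\mathbb Z}$ has no forbidden sum. The last two rows of the table give the hypotheses of (L4). Hence $v$ vanishes at every inactive point adjacent to $X$. By the first row, each block contains a point where $v=1$.

By (L1), two adjacent active points in different blocks lie in a triangle of the second type, whose third point is inactive. They cannot both have $v=1$. Keeping the earliest point with $v=1$ in each block therefore gives a transversal.

Thus the instance is feasible exactly when the machine accepts. The network of Lemma 1 has the stated form. ∎

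The jump from one shadowed cell to two has a counterpart for any number of moves.

**Corollary 1.** *Fix a prime $\kappa\ge5$ and a leader move set $U_1$ of size $\mu\ge2$. Let the other agents be uncontrolled, with no task-area constraints. Let the instance specify shadows $S_j$, with $\Omega=\prod_j(\mathbb F\setminus S_j)$. Feasibility is decidable in polynomial time when $\sum_j|S_j|<\mu$. It is PSPACE-complete when $\sum_j|S_j|=\mu$.*

**Proof.** Lemma 3 handles the agents that the leader does not influence. Each other agent $j$ satisfies an equation like (4), which excludes at most $|S_j|$ values of $v(k)$. If the total is less than $\mu$, a move always remains.

For hardness, take $S_1=U_1\setminus\{a,b\}$ for distinct $a,b\in U_1$, and take $|S_n|=2$. In Lemma 1 we have $\alpha_1(k+1)=v(k)$, so the leader eventually uses only $a$ and $b$. The substitution $v=a+(b-a)v'$ can be absorbed into $g$ and $r$. The reduction for Theorem 1(iii) then applies. ∎

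### 4.2 Optimal controller design

When the shadow is empty, every motion is feasible. Finding the optimal cost is still hard, even with only two cells.

**Theorem 2.** *For every prime $\kappa$ and every nonconstant $\varphi:\mathbb F\to\mathbb Q$, the problem $\mathrm{COST}(\varphi)$ is PSPACE-complete.*

**Proof.** Let $y^+$ maximize $\varphi$ and let $y^-$ minimize it. Take the layout used in Theorem 1(iii), and call $D_k$ *marked* if it meets $X$. Apply Lemma 1 with
$$g=(y^--y^+)(1+\sigma+\sigma^W),\qquad r(k)=\begin{cases}y^+&\text{if }D_k\text{ is marked},\\ y^-&\text{otherwise}.\end{cases}$$
Let $J_0$ be the cost of $v\equiv0$, and let $N_b$ be the number of blocks per period. Put $\theta=J_0-\Delta N_b/P$.

Suppose that $I$ is a transversal, and let $v$ be its indicator. Each $k\in I$ is the only chosen time in the three marked triples $D_k$, $D_{k-1}$ and $D_{k-W}$. It changes their outputs from $y^+$ to $y^-$. It thus saves $3\Delta$ and costs $2\Delta$, so $J=\theta$.

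Conversely, take an eventually periodic input with $J\le\theta$, and extend its periodic part to $\mathbb Z$. Compare it with $v\equiv0$. A triple saves nothing if it is unmarked or contains no time with $v=1$. Any other triple saves at most $\Delta$. Credit each such triple to its earliest time with $v=1$.

Let $I$ be the set of times that receive three credits. Every other move costs at least as much as its credited triples save. Therefore
$$J\ge J_0-\Delta\cdot\operatorname{density}(I).$$
Every inactive time lies in an unmarked triple. This follows from (L3) for the inner columns, and is immediate for the first and last columns. Hence $I\subseteq X$.

No two points of $I$ share a triple, so $I$ has at most one point per block. Since $I$ is periodic and has density at least $N_b/P$, it meets every block. It is a transversal. ∎

The optimal motions in [21] end in simple cycles. These cycles cannot always be replaced by short ones, even in networks whose own dynamics have a short period.

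**Corollary 2.** *Fix $S$ with $2\le|S|\le\kappa-2$. There are $c>0$ and feasible instances of $\mathrm{FEAS}(S)$, with $n$ arbitrarily large, in which every eventually periodic feasible trajectory has period at least $2^{cn}$. The same holds for optimal trajectories of $\mathrm{COST}(\varphi)$, for each nonconstant $\varphi$. In these instances, a constant input gives eventual period less than $n$.*

**Proof.** Use the reductions with a machine that always accepts. If the trajectory has eventual period $\pi$, so does $v$. The transversal extracted in either proof is then invariant under $(0,\pi H)$. Lemma 2 gives $\pi\ge2^m$, while $n=W+WH+2=O(m)$. Under a constant input, the eventual period divides $P=WH<n$. ∎

### 4.3 The optimal exponent

We now allow all the constraints in (1). Randomized SETH states that for every $\delta>0$ there is a $w$ such that $w$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)N})$. By the sparsification lemma [10], the formulas may be assumed to have $O(N)$ clauses.

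**Theorem 3.** *Fix a prime $\kappa$.*

*(i) Suppose that $\varphi$ and the $\psi_j$ take integer values of magnitude at most $G\ge2$, and that $\varphi$ and membership in $\Omega$ can be evaluated in polynomial time. Then feasibility can be decided, and an optimal input found, in expected time $\kappa^n\operatorname{poly}(n,\log G)$.*

*(ii) If $\kappa\ge3$ and randomized SETH holds, no bounded-error algorithm decides feasibility in time $O(\kappa^{(1-\varepsilon)n})$ for any $\varepsilon>0$. This holds even for one scalar loop whose channel depends on one agent.*

**Proof.** *Part (i).* Apply the moves one agent at a time. Form a graph with vertices $(\beta,j)\in\mathbb F^n\times\{0,\dots,n\}$ and the following edges:

- $(\alpha,n)\to(A\alpha,0)$, of weight $\varphi(\alpha)$;
- $(\beta,j-1)\to(\beta+ae_j,j)$ for $a\in U_j$, of weight $\psi_j(a)$.

It has $O(n\kappa^{n+1})$ edges. Delete the vertices $(\alpha,n)$ that violate a task area. Keep the part reachable from $(\alpha_0,n)$, and store a search tree. Then delete the vertices $(\alpha,n)$ with $\alpha\notin\Omega$.

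Closed walks in the remaining graph correspond to reachable closed trajectories inside $\Omega$. The mean cost of such a trajectory is $n+1$ times the mean weight of the walk. So the instance is feasible exactly when a cycle remains.

By [2, Theorem 3], a minimum-mean cycle in a graph with $N$ vertices, $E$ edges and integer weights of magnitude at most $G$ can be found in expected time $O((E+N\log\log N)\log^2N\log(NG))$. The stored tree supplies a path to that cycle.

*Part (ii).* Consider a synchronous circuit over $\mathbb F$. It has $D$ unit delays, one freely chosen input digit per step, and an acyclic network of gates. The gates are affine gates of arbitrary fan-in and $s$ squaring gates. We first simulate it by (1) with $D+(\kappa+2)s+2$ agents.

One stationary agent holds the constant 1. One agent, with a zero row in $A$ and move set $\mathbb F$, holds the free digit. Each delay is an uncontrolled agent.

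For a squaring gate with input $x$, use $\kappa$ agents $b_c$, $c\in\mathbb F$, with zero rows and move sets $\{0,1\}$. Add two uncontrolled agents with next states
$$\sum_cb_c\qquad\text{and}\qquad\sum_ccb_c-x,$$
and task areas $\{1\}$ and $\{0\}$, respectively. These constraints force $b_x=1$ and $b_c=0$ for $c\ne x$. The gate output is then $\sum_cc^2b_c$.

Every wire is now a linear form in the configuration, so affine gates need no agents. With a consistent $\alpha_0$, the trajectories of (1) are exactly the runs of the circuit.

Since $\kappa$ is odd, $xx'=((x+x')^2-(x-x')^2)/4$. Products, Boolean gates and tests of a digit therefore use $O(1)$ squarings each.

Now take a $w$-CNF formula with $N$ variables and $O(N)$ clauses, and let $0<\varepsilon<1$. Let each group of $t$ digits encode $\lfloor t\log_2\kappa\rfloor$ variables through a fixed surjection. For a large constant $t$ depending on $\varepsilon$, an assignment occupies $D_0$ digits, where
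$$\kappa^{D_0}=O(2^{(1+\varepsilon)N}).$$

During steps $1,\dots,D_0$, the circuit loads free digits into a shift register of length $D_0$. It then recirculates them. In each revolution it copies the at most $w$ groups needed by one clause and evaluates that clause. After the last clause, it sets a permanent flag to 1 if all clauses were satisfied. Apart from looking up the current clause, the counters and logic use $\operatorname{polylog}N$ delays and squarings.

For the lookup, arrange the clauses in a square table of side $O(\sqrt N)$. From the counters, compute indicator bits $\xi_a$ and $\zeta_b$ of the current row and column. Each of the $O(\log N)$ bits describing the clause has the form
$$\sum_b\zeta_b\Big(\sum_a\gamma_{ab}\xi_a\Big),$$
with constants $\gamma_{ab}\in\{0,1\}$. The inner sums are affine gates. The whole lookup thus uses $O(\sqrt N\log N)$ squarings, and $n=D_0+o(N)$.

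Make the flag the shadowing agent, with $S=\mathbb F\setminus\{1\}$. The instance is feasible exactly when the formula is satisfiable. An algorithm running in time $O(\kappa^{(1-\varepsilon)n})$ would decide these formulas in time $2^{(1-\varepsilon^2)N+o(N)}$ for every $w$. This contradicts randomized SETH. ∎

## 5 An illustrative example

Take $\kappa=5$, $g=1+\sigma$ and $r(k)=k\bmod2$. Lemma 1 gives five agents with
$$y(k+3)=v(k)+v(k+1)+(k\bmod2).$$
If only cell 1 is shadowed, the input $v\equiv1$ is feasible. If only cell 2 is shadowed, the input $v\equiv0$ is feasible.

Now shadow both cells. Large even $k$ force $v(k)=v(k+1)=0$, and large odd $k$ force $v(k)=v(k+1)=1$. No motion satisfies (2). The second cell lets earlier moves leave the leader with no acceptable move, which is the effect used in Theorem 1(iii).

For the cost problem, take $\kappa=2$, $g=1+\sigma+\sigma^4$, $r\equiv0$, $\varphi(0)=1$ and $\varphi(1)=0$. The constant inputs cost 1 and 2. Every triple $\{k,k+1,k+4\}$ counts as marked. The credit argument of Theorem 2 shows that $1-J^*$ is the largest density of a set of times with no difference equal to 1, 3 or 4.

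The gaps of such a set are 2 or at least 5, and two consecutive gaps cannot both be 2. The largest density is therefore $2/7$. Thus $J^*=5/7$, attained by moving at the times congruent to 0 or 2 modulo 7.

## 6 Conclusion

For one leader with two moves and one shadowing agent over a fixed prime field, the number of shadowed cells determines the complexity class of feasibility. Unless P = PSPACE, the linearity of the agents cannot yield a polynomial replacement for the graph method of [21], even in this setting. For per-agent constraints and additive move costs, the method can be accelerated to nearly linear expected time in the number of configurations. Under randomized SETH, that exponent is optimal for $\kappa\ge3$.

Two questions remain. One is the complexity of the two-port problems when the leader can control the entire network, which excludes the ring in Lemma 1. The other is a classification of all shadows for a leader with three or more moves.
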